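\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\PR}{\mathbb{P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spr}{sp}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}

\title{On the Width of Deep Trigonometric Networks that Imitate Deep Gaussian Processes: A Sharp Lower Bound for Every Inner Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Gaussian process (DGP) with squared exponential kernels is the wide limit of a trigonometric network with bottlenecks. Lu and Shafto estimated the covariance error at finite width and suggested that the inner and outer widths play different roles. We ask how wide the network must be to reproduce the joint law of the DGP at $N$ inputs, and whether a better prior can reduce that width. We prove that the inner layer needs $N^{3/2-o(1)}$ frequencies under every joint prior on its frequencies and weights that keeps its variance bounded. This holds at every fixed depth, even if all later layers are infinitely wide, and one random design defeats all such priors. Independent Gaussian frequencies attain the exponent, so orthogonal, quasi-Monte Carlo and quadrature features cannot improve it. The proof rests on a result of separate interest: a sign function on a large group with $\|b\|_{U^2}^4\geq\delta$ can be told from a random one with $\delta^{-2/3-o(1)}$ nonadaptive queries, and the exponent $2/3$ is optimal. In contrast, sublinear width $N^{\theta+o(1)}$ suffices for all later layers, where $\theta\approx0.929$ at unit hyper-parameters. This exponent is exact when the bottleneck is also observed.
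\end{abstract}

\section{Introduction}

Deep Gaussian processes (DGPs) \citep{damianou2013deep} are priors on functions obtained by composing Gaussian processes (GPs). A convenient way to compute with them is to expand each squared exponential (SE) kernel in random Fourier features \citep{rahimi2007random,cutajar2017random}. The result is a deep trigonometric network, in which wide layers of sines and cosines alternate with narrow bottlenecks.

\citet{lu2022connecting} studied how faithful this translation is. The marginal of a trigonometric layer at one input is exactly Gaussian at any width. The covariance of a two-layer network at two inputs converges to that of the DGP, with a deviation that they estimate to be of order $1/n_1$, where $n_1$ is the inner width. The outer width $n_2$ does not enter this deviation. They also showed how much freedom lies in the prior, using mixtures for the frequencies and correlated Gaussians for the weights.

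A marginal likelihood, or a simulated data set, involves the joint law at all $N$ inputs. It is therefore natural to ask up to what $N$ the translation remains valid, and whether the freedom in the prior can extend that range. There are reasons to hope so. Coupled frequencies reduce the variance of kernel estimates \citep{yang2014quasi,yu2016orthogonal}, non-Gaussian weights could cancel higher cumulants, and the unknown nonlinear layers that follow could hide whatever defect remains.

In this paper, we show that none of these changes the exponent. There are three contributions. (i) Inner width: if $n_1\leq N^{3/2-\varepsilon}$, then under every prior of bounded variance on the inner layer, the network and the DGP are asymptotically singular on a random set of $N$ inputs whose law does not depend on the prior (Theorem~\ref{thm:lower}). This is the main result. The standard prior with $n_1\geq N^{3/2+\varepsilon}$ shows that it is sharp (Theorem~\ref{thm:upper}). (ii) Testing: with no assumption on the weights, Gaussian calculus is unavailable, and we must detect each realization of the network separately. We do so with a test, optimal in its exponent, that detects any sign function with a large Gowers $U^2$ norm (Theorem~\ref{thm:test}). (iii) Outer width: the layers after the first need only $N^{\theta+\varepsilon}$ features, for an explicit $\theta<1$ (Theorem~\ref{thm:upper}), and $\theta$ cannot be lowered if the bottleneck is observed (Theorem~\ref{thm:outer}). The two widths thus differ by a power of $N$.

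The paper is organized as follows. Sec.~\ref{sec:background} fixes the model and recalls two classical tools. The test is constructed in Sec.~\ref{sec:test} and applied to networks in Sec.~\ref{sec:lower}. Sec.~\ref{sec:upper} treats the standard prior and the outer width. Earlier work is discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Trigonometric networks and deep Gaussian processes}

A trigonometric layer of width $n$ is a map
\begin{equation}\label{eq:layer}
g(u)=\frac1{\sqrt n}\sum_{j=1}^n\big[w_j^c\cos(\omega_j\cdot u)+w_j^s\sin(\omega_j\cdot u)\big]
\end{equation}
with vector weights $w_j^c,w_j^s$. Under the \emph{standard prior} of variance $s>0$, the frequencies are $\mathcal N(0,I)$, the weights are $\mathcal N(0,sI)$, and all are independent. Width $n=\infty$ means that the coordinates of $g$ are independent GPs with covariance $se^{-|u-v|^2/2}$. A standard layer has this covariance at every width, and $g(u)\sim\mathcal N(0,sI)$ for each fixed $u$.

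A network of depth $L$ is a composition of independent layers,
\begin{equation*}
f=F\circ h,\qquad h=g_1,\qquad F=g_L\circ\cdots\circ g_2 .
\end{equation*}
The inner layer $h:\R^D\to\R^H$ has width $n_1$. The later layers have width $n_2$ and are always standard. Of these, $g_2,\dots,g_{L-1}:\R^H\to\R^H$ have variance $s$, and $g_L:\R^H\to\R$ has variance $1$. The DGP is the network with $n_1=n_2=\infty$ whose inner layer is standard with variance $s$. The model of \citet{lu2022connecting} is $L=2$. We include the shallow case $L=1$ by taking $H=s=1$ and $F$ the identity. We write $\gamma=\mathcal N(0,sI_H)$.

At inputs $X=(x_1,\dots,x_N)$ one observes $Y_i=f(x_i)+\sigma\epsilon_i$ with independent standard normal $\epsilon_i$. Let $P_X$ be the law of $(Y_i)$ under the network, with frequencies and weights integrated out, and let $P_X^\infty$ be its law under the DGP. The parameters $L,H,s,\sigma$ are fixed, while $D$ may depend on $N$. We use the standard total variation bounds
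\begin{equation}\label{eq:gauss}
\TV\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\leq C\|\Sigma-I\|_F,\qquad
\TV\big(\mathcal N(m,\sigma^2I),\mathcal N(m',\sigma^2I)\big)\leq|m-m'|/\sigma .
\end{equation}
Put $\Delta=3\sqrt{\log N}$. By the first bound, the values of the DGP's inner layer at $N$ inputs that are pairwise at least $\Delta$ apart are within $o(1)$, in total variation, of independent samples from $\gamma$.

\subsection{Gowers norms}

Let $G=\F_p^d$ with $p$ prime, and let $b:G\to\{\pm1\}$. Averages over $G$ are uniform, and $\hat b(\xi)=\EX_xb(x)\overline{\chi_\xi(x)}$ with $\chi_\xi(x)=e^{2\pi i\xi\cdot x/p}$. Put $\partial_tb(x)=b(x)b(x+t)$ and $r(t)=\EX_x\partial_tb(x)$. Define
\begin{equation*}
\Pi_k(x,a_1,\dots,a_k)=\prod_{\iota\in\{0,1\}^k}b(x+\iota\cdot a),\qquad U_k=U_k(b)=\EX\Pi_k=\|b\|_{U^k}^{2^k}\in[0,1].
\end{equation*}
We use the identities $U_2=\EX r^2=\sum_\xi|\hat b(\xi)|^4$ and $U_{k+1}(b)=\EX_tU_k(\partial_tb)$, and the Gowers--Cauchy--Schwarz inequality
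\begin{equation}\label{eq:gcs}
\Big|\EX\prod_\iota b_\iota(x+\iota\cdot a)\Big|\leq\prod_\iota U_k(b_\iota)^{2^{-k}} .
\end{equation}
See \citet{gowers2001new} and \citet[Ch.~11]{tao2006additive}.

\subsection{Hermite expansion of a layer}

Let $\mathfrak h_k$, $k\in\mathbb N^H$, be the orthonormal Hermite functions on $\R^H$, and let $|k|=\sum_mk_m$. Mehler's formula states that for $0<t<1$,
\begin{equation}\label{eq:mehler}
\sum_kt^{|k|}\mathfrak h_k(x)\mathfrak h_k(y)=[\pi(1-t^2)]^{-H/2}\exp\Big[-\frac{(1+t^2)(|x|^2+|y|^2)-4t\,x\cdot y}{2(1-t^2)}\Big].
\end{equation}
Set
\begin{equation}\label{eq:theta}
a=\sqrt{s+\tfrac14},\qquad\rho=\frac{2a-1}{2a+1},\qquad\theta=\frac1{a\log(1/\rho)} .
\end{equation}
With $v=1/(2a)$ we have $\theta=v/\operatorname{artanh}v<1$. For $s=1$, $\theta=1/(\sqrt5\log\frac{1+\sqrt5}2)\approx0.929$.

Let $\phi$ be the standard normal density on $\R^H$, let $\psi_k(\omega)=a^{H/4}\mathfrak h_k(\sqrt a\,\omega)$, and let $\lambda_k=(1-\rho)^H\rho^{|k|}$. At $t=\rho$, Eq.~(\ref{eq:mehler}) becomes
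\begin{equation*}
\sqrt{\phi(\omega)\phi(\omega')}\,e^{-s|\omega-\omega'|^2/2}=\sum_k\lambda_k\psi_k(\omega)\psi_k(\omega').
\end{equation*}
Hence the functions $e_k(u)=i^{-|k|}\lambda_k^{-1/2}\int e^{i\omega\cdot u}\sqrt{\phi(\omega)}\,\psi_k(\omega)\,d\omega$, which are real by parity, are orthonormal in $L^2(\gamma)$. They are the usual eigenfunctions of the SE kernel \citep{zhu1998gaussian}. The coefficient of $u\mapsto e^{i\omega\cdot u}$ along $e_k$ is $i^{|k|}\sqrt{\lambda_k}\,\psi_k(\omega)/\sqrt{\phi(\omega)}$, and the squared moduli of these coefficients sum to one. A scalar standard layer of unit variance therefore has the $L^2(\gamma)$ expansion
\begin{equation}\label{eq:kl}
g=\sum_k\sqrt{\lambda_k}\,\xi_ke_k,\qquad
\xi_k=\frac1{\sqrt n}\sum_j\operatorname{Re}\big[i^{|k|}(w_j^c-iw_j^s)\big]\frac{\psi_k(\omega_j)}{\sqrt{\phi(\omega_j)}} .
\end{equation}
The $\xi_k$ are uncorrelated with unit variance. For $n=\infty$ the expansion holds with independent standard normal $\xi_k$.

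\section{Detecting a large Gowers norm}\label{sec:test}

The quantity $U_2$ is the mean of the product of $b$ over a random parallelogram. A well chosen set of $M$ points contains $M^{3-o(1)}$ parallelograms, which suggests that $U_2\gg M^{-3/2}$ can be detected. The difficulty is that the average over these parallelograms need not concentrate. For example, let $b$ be a random function on a quotient of $G$ of size $M^{1.4}$. Then $U_2$ is of order $M^{-1.4}$, but a random grid of $M$ points usually embeds in the quotient and sees only independent signs. We show that whenever concentration fails, a different statistic succeeds.

\begin{theorem}\label{thm:test}
Fix $0<\varepsilon<1/2$. Let $M\to\infty$, and let $G=\F_p^d$ satisfy $p\to\infty$ and $|G|/M^2\to\infty$. There is a randomized test that reads $b:G\to\{\pm1\}$ at no more than $M$ points, chosen nonadaptively, such that
\begin{enumerate}
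\item[(a)] it accepts a uniformly random $b$ with probability $1-o(1)$;
\item[(b)] it rejects every $b$ with $U_2(b)\geq M^{-3/2+\varepsilon}$ with probability $1-o(1)$, uniformly in $b$.
\end{enumerate}
\end{theorem}

The test rejects if either of two parts does. In both parts, the query points are $\F_p$-linear forms in independent uniform elements of $G$. Two distinct forms take the same value with probability $1/|G|$. Since $|G|/M^2\to\infty$, in proving (a) we may assume that distinct forms receive independent fair signs.

\subsection{Large autocorrelations}

For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\geq M^{-1/4}/2$, set $m=\lceil\lambda^{-2}\log^2M\rceil$ and $J=\lfloor M/(m\log^2M)\rfloor$. Draw $z_1,\dots,z_J,y_1,\dots,y_m$ uniformly from $G$ and compute
\begin{equation*}
\tilde r_{ij}=\frac1m\sum_{l=1}^mb(z_i+y_l)\,b(z_j+y_l),\qquad i<j .
\end{equation*}
The \emph{lag test} rejects if $|\tilde r_{ij}|\geq\lambda/2$ for some $\lambda,i,j$. It makes $O(M/\log M)$ queries.

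\begin{lemma}\label{lem:lag}
The lag test accepts a random $b$ with probability $1-o(1)$. Every fixed $b$ either is rejected with probability $1-o(1)$ or satisfies
\begin{equation}\label{eq:r4}
\EX r^4\leq M^{-1/2}U_2+M^{-2+o(1)} .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $b$, Hoeffding's inequality gives $|\tilde r_{ij}-r(z_i-z_j)|<\lambda/2$ except with probability $2e^{-(\log^2M)/8}$. So with probability $1-o(1)$ this holds for all $\lambda,i,j$. For independent fair signs the same is true with $0$ in place of $r$, which proves the first claim.

Let $\pi_\lambda$ be the fraction of $t\in G$ with $|r(t)|\geq\lambda$. Suppose that $\lambda^4\pi_\lambda\geq M^{-2}\log^9M$ at one of the scales. Since $J\geq cM\lambda^2/\log^4M$, we have $J^2\pi_\lambda\geq c^2\log M$. The differences $z_i-z_j$, $i<j$, are uniform and pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$ one of them has $|r|\geq\lambda$, and the test rejects.

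If there is no such scale, split $\EX r^4$ according to the dyadic size of $|r|$. The smallest scale is at most $M^{-1/4}$, so $\EX r^4\leq M^{-1/2}\EX r^2+16\sum_\lambda\lambda^4\pi_\lambda$. This gives Eq.~(\ref{eq:r4}).
\end{proof}

\subsection{Counting cubes in a grid of high rank}

Put $\varepsilon_k=(3/2)^{k-3}\varepsilon$ for $k\geq3$, and fix $K\geq3$ with $\varepsilon_{K+1}>1$. Let $q=\min(p,\lfloor\log M\rfloor)$, and let $R$ be the largest integer with $((K+1)q)^R\leq M/2$. Since $q\to\infty$, we have $R=o(\log M)$ and
\begin{equation*}
\delta:=q^{2K+1-R}=M^{-1+o(1)} .
\end{equation*}
For $2\leq k\leq K$, let $\mathcal A_k$ be the set of $(k+1)\times R$ matrices with entries in $\{0,\dots,q-1\}$ and full row rank over $\F_p$. Draw $z$ uniformly from $G^R$ and compute
\begin{equation*}
S_k=\frac1{|\mathcal A_k|}\sum_{A\in\mathcal A_k}\Pi_k(Az).
\end{equation*}
The \emph{cube test} rejects if some $|S_k|\geq\frac12M^{-3/2+\varepsilon}$. It makes at most $((K+1)q)^R\leq M/2$ queries. Each $Az$ is uniform on $G^{k+1}$, so $\EX S_k=U_k$ for fixed $b$.

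For independent uniform $A,A'\in\mathcal A_k$, let $j(A,A')$ be the dimension of the intersection of their row spaces. Then
\begin{equation}\label{eq:overlap}
\PR\big(j(A,A')\geq j\big)\leq C\delta^j .
\end{equation}
To see this, first draw all $2k+2$ rows independently from $\{0,\dots,q-1\}^R$. An element of a subspace of dimension at most $2K+1$ is determined by a fixed set of at most $2K+1$ coordinates. So each row lies in the span of the earlier rows with conditional probability at most $\delta$. An intersection of dimension $j$ forces $j$ such events. Conditioning on $A,A'\in\mathcal A_k$ costs a factor $1+o(1)$.

\begin{lemma}\label{lem:var}
For every fixed $b$ and $3\leq k\leq K$,
\begin{align}
\Var S_2&\leq C\big[\delta\,(U_2^{3/2}+\EX r^4)+\delta^2(U_2+U_3)+\delta^3\big],\label{eq:var2}\\
\Var S_k&\leq C\big[\delta\,(U_k+U_{k+1})+\delta^2\big].\label{eq:vark}
\end{align}
\end{lemma}
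\begin{proof}
Let $2\leq k\leq K$. For a subspace $V\subset\F_p^{k+1}$, let $T_V$ average a function on $G^{k+1}$ over translations by $V\otimes G$, the subgroup generated by the vectors $vu$ with $v\in V$ and $u\in G$. It is an orthogonal projection in $L^2(G^{k+1})$.

Given $A,A'$, put $V=A(\ker A')$ and $V'=A'(\ker A)$. Both have codimension $j=j(A,A')$. Adding to $z$ independent uniform elements of $(\ker A')\otimes G$ and $(\ker A)\otimes G$ preserves its law. Hence
\begin{equation*}
\EX\,\Pi_k(Az)\Pi_k(A'z)=\EX\,(T_V\Pi_k)(Az)\,(T_{V'}\Pi_k)(A'z)\leq\|T_V\Pi_k\|_2\,\|T_{V'}\Pi_k\|_2 .
\end{equation*}
For $j=0$ the left side equals $U_k^2$. By Eq.~(\ref{eq:overlap}),
\begin{equation}\label{eq:varsum}
\Var S_k\leq C\sum_{j\geq1}\delta^j\max_{\operatorname{codim}V=j}\|T_V\Pi_k\|_2^2 .
\end{equation}

For $v=(v_0,\dots,v_k)$ put $c_\iota(v)=v_0+\sum_m\iota_mv_m$. Call the vertex $\iota$ \emph{fixed} if $c_\iota$ vanishes on $V$. For any $v\in V$,
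\begin{equation}\label{eq:line}
\|T_V\Pi_k\|_2^2\leq\langle\Pi_k,T_{\F_pv}\Pi_k\rangle=\EX_u\EX_{x,a}\prod_\iota(\partial_{c_\iota(v)u}b)(x+\iota\cdot a).
\end{equation}
We bound $\|T_V\Pi_k\|_2^2$ in four cases.

\emph{(1) No vertex is fixed.} As $p>2^K$ for large $M$, the space $V$ is not a union of $2^k$ proper subspaces. So some $v\in V$ has all $c_\iota(v)\neq0$. By Eq.~(\ref{eq:gcs}) and H\"older's inequality, the right side of Eq.~(\ref{eq:line}) is at most $\EX_tU_k(\partial_tb)=U_{k+1}$.

\emph{(2) $j=1$ and some vertex is fixed.} By the symmetries of the cube we may take this vertex to be $\iota=0$. Then $T_V\Pi_k=\EX[\Pi_k\mid x]$. Write $a'=(a_1,\dots,a_{k-1})$ and $\Gamma(a')=\EX_y\Pi_{k-1}(y,a')$. Then
\begin{equation*}
\big|\EX[\Pi_k\mid x]\big|^2=\big|\EX_{a'}\Pi_{k-1}(x,a')\Gamma(a')\big|^2\leq\EX\Gamma^2=U_k .
\end{equation*}
For $k=2$ there is a better bound. The function $b(x)\EX[\Pi_2\mid x]$ has Fourier coefficients $|\hat b|^2\hat b$, so $\|T_V\Pi_2\|_2^2=\sum|\hat b|^6\leq U_2^{3/2}$.

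\emph{(3) $k=2$, $j=1$, and no vertex is fixed.} Here $V$ is the kernel of a nonzero form $\ell=\alpha x+\beta_1a_1+\beta_2a_2$ that is not proportional to any $x+\iota\cdot a$. So one of $\beta_1,\beta_2$, say $\beta_2$, lies outside $\{0,\alpha\}$. With $y=x+a_2$ and $t=a_1$,
\begin{equation*}
\Pi_2=\partial_tb(x)\,\partial_tb(y),\qquad\ell=(\alpha-\beta_2)x+\beta_2y+\beta_1t,
\end{equation*}
and the coefficients of $x$ and $y$ are nonzero. Expanding the square shows that $\EX_t|\widehat{\partial_tb}(\xi)|^2=\widehat{r^2}(\xi)$. Since $T_V\Pi_2=\EX[\Pi_2\mid\ell]$, Parseval's identity and two applications of Cauchy--Schwarz give
\begin{align*}
\|T_V\Pi_2\|_2^2&=\sum_\xi\Big|\EX_t\,\widehat{\partial_tb}\big((\alpha-\beta_2)\xi\big)\,\widehat{\partial_tb}(\beta_2\xi)\,\overline{\chi_\xi(\beta_1t)}\Big|^2\\
&\leq\sum_\xi\widehat{r^2}\big((\alpha-\beta_2)\xi\big)\,\widehat{r^2}(\beta_2\xi)\leq\sum_\xi\widehat{r^2}(\xi)^2=\EX r^4 .
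\end{align*}

\emph{(4) $k=2$, $j=2$, and some vertex is fixed.} Let $v$ span $V$. Since $c_{00}+c_{11}=c_{01}+c_{10}$ and $v\neq0$, either two or three vertices are not fixed. Any three vertices of a random parallelogram are independent, and $\partial_0b=1$. So the right side of Eq.~(\ref{eq:line}) equals $\EX_u\prod_\iota r(c_\iota(v)u)$, with the product over the vertices that are not fixed. This is at most $\EX r^2=U_2$.

Insert these bounds in Eq.~(\ref{eq:varsum}). For $k=2$, use (2) and (3) when $j=1$, and (1) and (4) when $j=2$. For $k\geq3$, use (1) and (2) when $j=1$. In all other terms use $\|T_V\Pi_k\|_2\leq1$.
\end{proof}

By Eq.~(\ref{eq:vark}), the count of $k$-cubes can fail to concentrate only if the next Gowers norm is much larger. Since all $U_k\leq1$, this cannot continue indefinitely.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(a) With independent fair signs, $\EX\,\Pi_k(Az)\Pi_k(A'z)=0$ unless the two cubes have the same set of vertex forms. In that case $j(A,A')=k+1\geq3$. So $\EX S_k^2\leq C\delta^3=M^{-3+o(1)}$, and the cube test accepts with probability $1-o(1)$. The lag test does so by Lemma~\ref{lem:lag}.

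(b) Suppose first that $U_k\geq M^{-1+\varepsilon_k}$ for some $3\leq k\leq K$, and take the largest such $k$. Then $U_{k+1}<M^{-1+3\varepsilon_k/2}$; for $k=K$ this holds because $\varepsilon_{K+1}>1$. Eq.~(\ref{eq:vark}) gives $\Var S_k/U_k^2\leq M^{-\varepsilon_k/2+o(1)}$. So $S_k\geq U_k/2$ with probability $1-o(1)$, and the cube test rejects.

Otherwise $U_3<M^{-1+\varepsilon}$. By Lemma~\ref{lem:lag} we may also assume Eq.~(\ref{eq:r4}). Then Eq.~(\ref{eq:var2}) gives
\begin{equation*}
\frac{\Var S_2}{U_2^2}\leq M^{o(1)}\Big[\frac{M^{-1}}{U_2^{1/2}}+\frac{M^{-3/2}}{U_2}+\frac{M^{-3+\varepsilon}}{U_2^2}\Big]\leq M^{o(1)}\big[M^{-1/4}+M^{-\varepsilon}\big].
\end{equation*}
So $S_2\geq U_2/2$ with probability $1-o(1)$, and the cube test again rejects.
\end{proof}

\section{Inner width under an arbitrary prior}\label{sec:lower}

The inputs will be drawn from a lattice
\begin{equation*}
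\mathcal X=\Delta\cdot\{0,\dots,p-1\}^d\subset\R^D,\qquad d\leq D,\quad p\text{ prime},\quad p\to\infty,\quad p^d\geq N^2 .
\end{equation*}
Such a lattice fits in an interval of length $6N^2\sqrt{\log N}$. It also fits in a cube of side $\log^2N$ in dimension $\lceil\log N\rceil$.

\begin{theorem}\label{thm:lower}
Fix $L\geq1$, $\sigma\geq0$, $B<\infty$ and $0<\varepsilon<1$. If $L\geq2$, let $n_2=\infty$ or let $n_2\to\infty$ at any rate. There is a random design $X\in\mathcal X^N$, whose law depends only on $N$, $\varepsilon$ and $\mathcal X$, such that
\begin{equation*}
\inf\ \EX_X\TV(P_X,P_X^\infty)\longrightarrow1\qquad(N\to\infty).
\end{equation*}
The infimum is over all $n_1\leq N^{3/2-\varepsilon}$ and all joint laws of the frequencies and weights of the inner layer such that $\EX|h(x)|^2\leq B$ for $x\in\mathcal X$.
\end{theorem}

The prior may depend on $N$ and on the lattice. Its frequencies may be coupled or deterministic, and its weights may be non-Gaussian and depend on the frequencies. The only property of the inner layer that we use, besides its variance, is the following rank bound.

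\subsection{Few frequencies force a large Gowers norm}

Passing to a sublattice, assume that $d$ is minimal with $p^d\geq N^2$. Then $2^d=N^{o(1)}$. Identify $\mathcal X$ with $G=\F_p^d$. Let $Q=\{0,\dots,(p-1)/2\}^d$, and let $\nu$ be the law of $x+y$ for independent uniform $x,y\in Q$. These sums do not wrap around modulo $p$. Moreover $|Q|\geq2^{-d}|G|$ and $\max_x\nu(x)\leq1/|Q|$.

\begin{lemma}\label{lem:rank}
For every layer $h$ of width $n_1$ and every $b:G\to\{\pm1\}$,
\begin{equation*}
|\EX_\nu bh|^4\leq2^{4d+1}\,n_1\,U_2(b)\,\big(\EX_\nu|h|^2\big)^2 .
\end{equation*}
\end{lemma}
\begin{proof}
For a coordinate $h_m$, consider the $Q\times Q$ matrices ${\bf H}=(h_m(x+y))$ and ${\bf B}=(b(x+y))$. By the addition formulas for sine and cosine, ${\bf H}$ has rank at most $2n_1$. The matrix ${\bf B}$ is a submatrix of $(b(x+y))_{x,y\in G}$, whose singular values are $|G||\hat b(\xi)|$. H\"older's inequality for Schatten norms gives
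\begin{equation*}
|Q|^2\,|\EX_\nu bh_m|\leq\|{\bf B}\|_{S_4}\|{\bf H}\|_{S_{4/3}}\leq|G|\,U_2^{1/4}\cdot(2n_1)^{1/4}\|{\bf H}\|_F .
\end{equation*}
Here $\|{\bf H}\|_F^2=|Q|^2\EX_\nu h_m^2$. Square, sum over $m$, and square again.
\end{proof}

\subsection{Later layers do not erase the inner layer}

We shall apply Lemma~\ref{lem:rank} to signs computed from the outputs, so the outputs must correlate with $h$. The next lemma says that they do unless they are nearly constant. For a probability measure $\mu$ on $\R^H$ with mean $\bar u$, define the spread and the covariance
\begin{equation*}
\spr_\mu(F)=1-\Big|\int e^{iF}d\mu\Big|^2,\qquad\Cov_\mu(F)=\int F(u)(u-\bar u)\,d\mu(u)\in\R^H .
\end{equation*}

\begin{lemma}\label{lem:cov}
Let $L\geq2$.
\begin{enumerate}
\item[(a)] If $n_2=\infty$ and $\mu$ has a finite second moment and is not a point mass, then $\Cov_\mu(F)\neq0$ almost surely.
\item[(b)] For all $B',\kappa,\zeta>0$ there are $c_0>0$ and $n_0$ such that, whenever $n_0\leq n_2\leq\infty$ and $\int|u|^2d\mu\leq B'$,
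\begin{equation*}
\PR\big(\spr_\mu(F)\geq\kappa,\ |\Cov_\mu(F)|\leq c_0\big)\leq\zeta .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $m_1$ be the vector measure $(u-\bar u)\,d\mu(u)$, which is nonzero. Let $m_l$ be the image of $m_{l-1}$ under $g_l$. Suppose $m_{l-1}\neq0$, and condition on the layers before $g_l$. The integral of the first coordinate of $g_l$ against $m_{l-1}$ is a centered Gaussian vector. Its total variance is a positive multiple of $\int|\hat m_{l-1}(\omega)|^2\phi(\omega)\,d\omega>0$, so it is almost surely nonzero. This integral is a first moment of $m_l$, so $m_l\neq0$. For $l=L$ the integral is $\Cov_\mu(F)$.

(b) If the claim fails, there are a sequence of measures, widths $n_2\to\infty$ and thresholds $c_0\to0$ along which the probability exceeds $\zeta$. By tightness we may assume that the measures converge weakly to some $\mu$, whose second moment is at most $B'$.

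Draw $m$ independent points $u_i$ from each measure in the sequence. For fixed $m$, the joint law of $(u_i,F(u_i))_{i\leq m}$ converges to the corresponding law for $\mu$ and $n_2=\infty$. Indeed, each layer is conditionally Gaussian, and its conditional covariance converges by the law of large numbers. Since $F(u)\sim\mathcal N(0,1)$ for each fixed $u$, the sample means of $e^{iF(u)}$, $F(u)$, $u$ and $F(u)u$ approximate their integrals with mean square error $O((1+B')/m)$, uniformly along the sequence and in the limit. It follows that the pair $(\spr,\Cov)$ converges in law.

By the portmanteau theorem, the limit satisfies $\PR(\spr_\mu(F)\geq\kappa,\ \Cov_\mu(F)=0)\geq\zeta$. If $\mu$ is a point mass, this is impossible because the spread vanishes. Otherwise it contradicts (a).
\end{proof}

\subsection{The distinguishing experiment}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor N^{1-\varepsilon/4}\rfloor$ and $\Lambda=\log N$. Take the test of Theorem~\ref{thm:test} with parameter $\varepsilon/2$. The design has three groups of points:
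\begin{itemize}
\item the distinct query points $x$ of the test, with observations $Y_x$;
\item for each query point $x$, an independent partner drawn from $\nu$, with observation $Y_x'$;
\item $M$ further independent points drawn from $\nu$, with observations $Y''_1,\dots,Y''_M$.
\end{itemize}
Pad the design arbitrarily to size $N$. With independent $t_x$ uniform on $[-1,1]$, put
\begin{equation*}
b(x)=\operatorname{sign}(Y_x-Y_x'+\Lambda t_x),\qquad
\widetilde\spr=1-e^{\sigma^2}\Big|\frac1M\sum_{l=1}^Me^{iY_l''}\Big|^2 .
\end{equation*}

Fix $\zeta>0$. Under the DGP, $F$ is continuous and almost surely nonconstant, by Lemma~\ref{lem:cov}(a) when $L\geq2$. So $\spr_\gamma(F)>0$, and we may fix $\kappa>0$ with $\PR(\spr_\gamma(F)\geq3\kappa)\geq1-\zeta$. We answer ``network'' if $\widetilde\spr<2\kappa$ or if the test rejects $b$.

\emph{Under the DGP.} Since $M^2/|Q|\to0$, the points of the three groups are all distinct with probability $1-o(1)$. They are then at least $\Delta$ apart. Up to $o(1)$ in total variation, their inner values are independent samples from $\gamma$, so that the observations are i.i.d.\ given $F$. By symmetry the $b(x)$ are then independent fair signs, and the test accepts with probability $1-o(1)$. Also $\widetilde\spr-\spr_\gamma(F)\to0$ in probability. The probability of a wrong answer is at most $\zeta+o(1)$.

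\emph{Under the network.} Extend $b$ to all of $G$ by giving every $x$ its own partner, noise variables and $t_x$. Then $b$ is independent of the choice of query points, and its values are independent given $(h,F)$. Let $\mu$ be the image of $\nu$ under $h$. Then $\widetilde\spr-\spr_\mu(F)\to0$ in probability. This and all estimates below are uniform over the prior.

Let $[z]_\Lambda$ denote $z$ clipped to $[-\Lambda,\Lambda]$. Averaging over $t_x$ gives
\begin{equation*}
\bar c:=\EX[\Lambda\EX_\nu bh\mid h,F]=\EX_{x\sim\nu}\,h(x)\,\EX\big([Y_x-Y_x']_\Lambda\mid h,F\big).
\end{equation*}
By conditional independence, $\EX|\Lambda\EX_\nu bh-\bar c|^2\leq\Lambda^2B/|Q|\to0$.

If $L\geq2$, removing the clipping from $\bar c$ yields exactly $\Cov_\mu(F)$. We have $|[z]_\Lambda-z|\leq z^2/\Lambda$, and every observation has marginal law $\mathcal N(0,1+\sigma^2)$. By Cauchy--Schwarz, $\EX|\bar c-\Cov_\mu(F)|\leq C\sqrt B/\Lambda\to0$. As $F$ is independent of $h$, Lemma~\ref{lem:cov}(b) applies conditionally on $h$. We take $B'=B/\zeta$ in it.

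If $L=1$, let $\Psi(z)=\EX[z+\sqrt2\sigma\epsilon]_\Lambda$ with $\epsilon$ standard normal. This function is odd and nondecreasing, and for large $N$ its slope on $[-1,1]$ is at least $1/2$. Hence $z\Psi(z)\geq(1-\cos z)/4$. Symmetrizing in $x$ and its partner $x'$, with $z=h(x)-h(x')$, we obtain $\bar c=\frac12\EX_{\nu\otimes\nu}z\Psi(z)\geq\spr_\mu(F)/8$. In this case put $c_0=\kappa/8$.

In both cases, by Markov's inequality, the following holds with probability at least $1-2\zeta-o(1)$: we have $\EX_\nu|h|^2\leq B/\zeta$, and either $\spr_\mu(F)<\kappa$ or $|\EX_\nu bh|\geq c_0/(2\Lambda)$. The first alternative is detected by $\widetilde\spr$. In the second, Lemma~\ref{lem:rank} gives, for large $N$,
\begin{equation*}
U_2(b)\geq N^{-o(1)}/n_1\geq N^{-3/2+\varepsilon-o(1)}\geq M^{-3/2+\varepsilon/2},
\end{equation*}
and the test rejects with probability $1-o(1)$.

Thus $\EX_X\TV(P_X,P_X^\infty)\geq1-3\zeta-o(1)$. The design does not depend on $\zeta$, so we may let $\zeta\to0$.
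\end{proof}

\section{The standard prior and the outer width}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:lower} is exact, and that the later layers can be much narrower than the first. Recall $\theta<1$ from Eq.~(\ref{eq:theta}).

\begin{theorem}\label{thm:upper}
Fix $L\geq1$ and $\sigma,\varepsilon>0$. Let all layers be standard, with $n_1\geq N^{3/2+\varepsilon}$ and $n_2\geq N^{\theta+\varepsilon}$. Then $\TV(P_X,P_X^\infty)\to0$, uniformly over $D$ and over all $X\in(\R^D)^N$.
\end{theorem}

\subsection{The inner layer}

We first compare the inner layers after adding artificial noise. The argument is the truncated second moment method \citep{ingster2003nonparametric}.

\begin{lemma}\label{lem:inner}
Let $0<\tau^2\leq s$ and $A=sN/\tau^2$. Add independent $\mathcal N(0,\tau^2I_H)$ noise to $h(x_1),\dots,h(x_N)$. The laws of the result under the standard priors of widths $n$ and $\infty$ are within $C_HA^{3/2}/n$ in total variation.
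\end{lemma}
\begin{proof}
Put $\varepsilon_0=A^{3/2}/n$. We may assume $\varepsilon_0\leq1/H$, so that $n\geq HA$. Let $\Sigma$ be the covariance matrix of one noisy coordinate at infinite width, so $\Sigma\succeq\tau^2I$. Define
\begin{equation*}
V_j=s\,\Sigma^{-1/2}\big(\cos\omega_j\cdot(x_i-x_{i'})\big)_{i,i'}\Sigma^{-1/2},\qquad Z_j=V_j-\EX V_j,\qquad E=\frac1n\sum_jZ_j .
\end{equation*}
Then $V_j\succeq0$, $\tr V_j\leq A$ and $\EX V_j\preceq I$. Hence $\|Z_j\|\leq A$ and $\EX Z_j^2\preceq AI$. After whitening, we must compare the mixture of $\mathcal N(0,I+E)^{\otimes H}$ with $\mathcal N(0,I)^{\otimes H}$.

Let $v(E)=n^{-1}\EX_V(\tr VE)^2$, where $V$ is an independent copy of $V_1$. Using $\tr(Z_1Z_2)^2\leq\tr Z_1^2Z_2^2$, $0\leq\tr V_1V_2\leq A^2$ and $N\leq A$, we get
\begin{equation*}
\EX\tr E^4\leq\frac{A^3N}{n^3}+\frac{3A^2N}{n^2}\leq4\varepsilon_0^2,\qquad
\EX v(E)\leq\frac{\EX(\tr V_1V_2)^2}{n^2}\leq\frac{A^2N}{n^2}\leq\varepsilon_0^2 .
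\end{equation*}
So the event $\mathcal G=\{\tr E^4+v(E)\leq1/16\}$ has probability $1-O(\varepsilon_0^2)$, and $\|E\|\leq1/2$ on it.

Let $\mathcal L$ be the density, relative to $\mathcal N(0,I)^{\otimes H}$, of the part of the mixture on $\mathcal G$. Write $\EX_0$ for expectation under this reference law, and let $E'$ be an independent copy of $E$, with event $\mathcal G'$. A Gaussian integral gives
\begin{equation*}
\EX_0\mathcal L^2=\EX\,{\bf 1}_{\mathcal G}{\bf 1}_{\mathcal G'}\det(I-EE')^{-H/2}.
\end{equation*}
On $\mathcal G\cap\mathcal G'$, the power series of the logarithm gives
\begin{equation*}
-\log\det(I-EE')\leq\tr EE'+\|EE'\|_F^2\leq\tr EE'+\tfrac12(\tr E^4+\tr E'^4).
\end{equation*}
Given $E'$ in $\mathcal G'$, the variable $H\tr EE'$ is a sum of independent centered terms bounded by $HA/n\leq1$. Therefore $\EX[e^{H\tr EE'}\mid E']\leq e^{H^2v(E')}\leq1+Cv(E')$. Also $\EX{\bf 1}_{\mathcal G}\,e^{(H/2)\tr E^4}\leq1+C\varepsilon_0^2$. By Cauchy--Schwarz, $\EX_0\mathcal L^2\leq1+C\varepsilon_0^2$. Since $\EX_0\mathcal L=\PR(\mathcal G)$, we conclude that $\EX_0(\mathcal L-1)^2\leq C\varepsilon_0^2$, and the claim follows.
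\end{proof}

The actual model has noise only at the output. The next two lemmas show that this noise can account for a small amount of noise in the bottleneck.

\begin{lemma}\label{lem:smooth}
Fix $m$. With probability $1-o(1)$, uniformly in the widths, a composition of at most $L$ standard layers on $\R^H$ has all derivatives of order at most $m$ bounded by $(\log N)^{O(1)}$ on the ball of radius $2\log N$.
\end{lemma}
\begin{proof}
For a single layer, each coordinate of $\partial^\alpha g(u)$ is conditionally Gaussian with variance at most $Cn^{-1}\sum_j|\omega_j|^{2|\alpha|}$. Its moments are thus bounded uniformly in $u$ and $n$, including $n=\infty$. Cover the ball by $O(\log^HN)$ unit cubes and apply the Sobolev embedding $W^{1,H+1}\subset L^\infty$ on each. This gives $\EX\sup|\partial^\alpha g|^{H+1}\leq C\log^HN$. So with probability $1-o(1)$, we have $|\partial^\alpha g|\leq\log N$ on the ball for all $|\alpha|\leq m$. In particular each hidden layer maps the ball into itself, and the chain rule applies.
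\end{proof}

\begin{lemma}\label{lem:deconv}
Fix $\eta>0$ and an integer $m>2/\eta$, and put $\tau=N^{-\eta}$. Suppose that $F$ has all derivatives of order at most $2m$ bounded by $(\log N)^{O(1)}$ on the ball of radius $2\log N$. For large $N$ there is a Markov kernel from $\R^H$ to $\R$ that, for every $|u|\leq\log N$, maps $\mathcal N(u,\tau^2I)$ to within $N^{-2}$ of $\mathcal N(F(u),\sigma^2)$ in total variation.
\end{lemma}
\begin{proof}
Let $\ell_y(u)$ be the density of $\mathcal N(F(u),\sigma^2)$ at $y$. On the ball, for $|\alpha|\leq2m$,
\begin{equation}\label{eq:lik}
|\partial_u^\alpha\ell_y(u)|\leq(\log N)^{O(1)}(1+|y-F(u)|)^{2m}\ell_y(u).
\end{equation}
Define the truncated backward heat flow
\begin{equation*}
\tilde\ell_y(u)=\sum_{k<m}\frac1{k!}\Big(-\frac{\tau^2}2\nabla_u^2\Big)^k\ell_y(u).
\end{equation*}
It integrates to one in $y$. By Eq.~(\ref{eq:lik}), it is nonnegative when $|y-F(u)|\leq\log N$, and its negative part has mass smaller than any power of $1/N$. Let the kernel be the normalized positive part of $\tilde\ell$ on the ball, and arbitrary outside.

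Let $\epsilon\sim\mathcal N(0,I_H)$. The event $|\tau\epsilon|>1$ also contributes less than any power of $1/N$. On its complement, expand the $k$-th term of $\tilde\ell_y(u+\tau\epsilon)$ by Taylor's formula with remainder of order $2m-2k$, and average over $\epsilon$. Up to an error $\tau^{2m}(\log N)^{O(1)}$ in $L^1(dy)$, the result is
\begin{equation*}
\sum_{j+k<m}\frac{(-1)^k}{j!\,k!}\Big(\frac{\tau^2}2\nabla_u^2\Big)^{j+k}\ell_y(u)=\ell_y(u).
\end{equation*}
Since $\tau^{2m}\leq N^{-4}$, the claim follows.
\end{proof}

\subsection{The later layers}

Whatever the design, the input of a later layer at each data point has law $\gamma$. Such a layer therefore needs to be accurate only in $L^2(\gamma)$. The next lemma reaches squared error below $1/N$ with far fewer than $N$ features.

\begin{lemma}\label{lem:couple}
If $n\geq N^{\theta+\varepsilon}$, standard layers $g,g'$ on $\R^H$ of widths $n$ and $\infty$ can be coupled so that $\|g-g'\|_{L^2(\gamma)}^2\leq N^{-1-c}$ with probability $1-o(1)$, where $c>0$ does not depend on $N$ or $n$.
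\end{lemma}
\begin{proof}
Rescale the layers to unit variance. Choose $\eta>0$ with $(1+\eta)^2\theta<\theta+\varepsilon$, and put $P=(1+\eta)\log N/\log(1/\rho)$. In Eq.~(\ref{eq:kl}), at either width, the terms with $|k|>P$ have expected squared norm $\sum_{|k|>P}\lambda_k=N^{-1-\eta+o(1)}$. It therefore suffices to show that the two laws of the remaining coefficients are $o(1)$ apart in total variation. We can then couple those coefficients to be equal and apply Markov's inequality to the tails.

Given the frequencies, the output coordinates are independent. For each of them, $(\xi_k)_{|k|\leq P}$ is a centered Gaussian vector with covariance
\begin{equation*}
\Sigma_{kl}=\operatorname{Re}(i^{|k|-|l|})\,\frac1n\sum_j\frac{\psi_k(\omega_j)\psi_l(\omega_j)}{\phi(\omega_j)},\qquad\EX\Sigma=I .
\end{equation*}
Split this sum according to whether $\omega_j$ lies in $\mathcal B=\{a|\omega|^2\leq2(1+\eta)P\}$. The diagonal of Eq.~(\ref{eq:mehler}) gives, for $|k|\leq P$ and $0<t<1$,
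\begin{equation}\label{eq:hermite}
\mathfrak h_k(x)^2\leq t^{-P}[\pi(1-t^2)]^{-H/2}\exp\Big(-\frac{1-t}{1+t}|x|^2\Big).
\end{equation}

Fix $t$ so close to $1$ that $\log(1/t)<2(1+\eta)\frac{1-t}{1+t}$. Integrating Eq.~(\ref{eq:hermite}) shows that $\int_{\mathcal B^c}\psi_k^2\leq N^{-c'}$ for some $c'>0$. So the part of $\Sigma_{kl}$ from outside $\mathcal B$ has expected absolute value at most $N^{-c'}$.

Taking instead $t=1-1/P$ shows that $\sup\psi_k^2=N^{o(1)}$. On $\mathcal B$ we have $1/\phi\leq CN^{(1+\eta)^2\theta}$. So the part from inside $\mathcal B$ has variance at most
\begin{equation*}
\frac1n\int_{\mathcal B}\frac{\psi_k^2\psi_l^2}\phi\leq N^{(1+\eta)^2\theta-\theta-\varepsilon+o(1)} .
\end{equation*}
Each entry of $\Sigma-I$ is thus polynomially small in mean, and there are $O(\log^{2H}N)$ entries. Hence $\EX\|\Sigma-I\|_F\to0$, and Eq.~(\ref{eq:gauss}) finishes the proof.
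\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We replace the layers by infinitely wide ones, one at a time.

For the inner layer, take $\eta=\varepsilon/4$ and condition on $F$. By Lemma~\ref{lem:smooth}, the hypothesis of Lemma~\ref{lem:deconv} holds with probability $1-o(1)$. At either inner width, $\max_i|h(x_i)|\leq\log N$ with probability $1-o(1)$. So at either width the observations are, up to $o(1)$ in total variation, obtained by applying the same Markov kernel to each $h(x_i)+\tau\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,I_H)$. By Lemma~\ref{lem:inner}, the replacement costs at most $o(1)+CN^{3/2+3\eta}/n_1=o(1)$.

For a later layer, use the coupling $(g,g')$ of Lemma~\ref{lem:couple}, independently of the other layers. The inputs $u_i$ of this layer each have law $\gamma$ and are independent of $(g,g')$. By Markov's inequality, $\sum_i|g(u_i)-g'(u_i)|^2\leq N^{-c/2}$ with probability $1-o(1)$. With probability $1-o(1)$, all $g(u_i)$ and $g'(u_i)$ also lie in the ball of radius $\log N$, where the remaining layers are $(\log N)^{O(1)}$-Lipschitz by Lemma~\ref{lem:smooth}. The two vectors of noiseless outputs then differ by $o(1)$ in Euclidean norm, and Eq.~(\ref{eq:gauss}) applies.
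\end{proof}

\begin{remark}
The exponent $3/2$ in Theorem~\ref{thm:test} is optimal. Suppose that a test with the same properties detected $U_2\geq M^{-3/2-\varepsilon}$. The proof of Theorem~\ref{thm:lower}, with $M=\lfloor N^{1-\eta}\rfloor$ and $\eta$ small, would then separate the DGP from the standard network with $n_1=\lceil N^{3/2+\varepsilon/2}\rceil$ and $n_2=\infty$. This contradicts Theorem~\ref{thm:upper}.
\end{remark}

\subsection{Sharpness of the outer exponent}

In multi-fidelity regression, one of the applications considered by \citet{lu2022connecting}, the latent function is observed as well. If it is observed exactly, $\theta$ is the threshold for the outer width.

\begin{theorem}\label{thm:outer}
Let $L=2$, $n_1=\infty$, $\sigma>0$ and $0<\varepsilon<\theta$, and let the inputs be pairwise at least $\Delta$ apart. The total variation distance between the laws of $(h(x_i),Y_i)_{i\leq N}$ under the standard network and under the DGP tends to $0$ if $n_2\geq N^{\theta+\varepsilon}$, and to $1$ if $n_2\leq N^{\theta-\varepsilon}$.
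\end{theorem}
\begin{proof}
The first claim follows from the coupling in the preceding proof, which leaves $h$ unchanged.

For the second, we may treat the $u_i=h(x_i)$ as independent samples from $\gamma$. Choose $0<\eta<1$ with $(1-\eta)^2\theta>\theta-\varepsilon/2$. Put $P=(1-\eta)\log N/\log(1/\rho)$ and $x_0^2=2(1-\eta)P$. In one dimension, the generating function of the Hermite polynomials gives
\begin{equation*}
\frac{e^{-(x-x_0)^2/2}+e^{-(x+x_0)^2/2}}{\sqrt2\,\pi^{1/4}}=\sum_{k\text{ even}}c_k\mathfrak h_k(x),\qquad c_k=\sqrt2\,e^{-x_0^2/4}\frac{(x_0/\sqrt2)^k}{\sqrt{k!}} .
\end{equation*}
The $c_k^2/2$ are Poisson probabilities with mean $(1-\eta)P$. So the sum of $c_k^2$ over even $k\leq P$ tends to $1$, and the sum over even $k>P$ tends to $0$.

From now on, sums run over even $k\leq P$, and $k$ also denotes the multi-index $(k,0,\dots,0)$. Let $\Psi=\sum c_k\psi_k$. Its $L^2$ mass concentrates where the first coordinate of $\omega$ is near $\pm x_0/\sqrt a$, and $x_0^2/a=2(1-\eta)^2\theta\log N$. Let $\mathcal S$ be the slab in which the square of the first coordinate is at most $2(\theta-\varepsilon/2)\log N$. Then $\int_{\mathcal S}\Psi^2\to0$.

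Consider
\begin{equation*}
T=\frac1N\sum_iY_i\sum_k\frac{(-1)^{k/2}c_k}{\sqrt{\lambda_k}}e_k(u_i),\qquad\Xi=\EX[T\mid F]=\sum_k(-1)^{k/2}c_k\xi_k .
\end{equation*}
In both models $\EX[Y_i^2\mid u_i]=1+\sigma^2$, so $\EX(T-\Xi)^2\leq C\rho^{-P}/N=CN^{-\eta}$. Under the DGP, $\Xi$ converges in law to $\mathcal N(0,1)$. Under the network, Eq.~(\ref{eq:kl}) gives
\begin{equation*}
\Xi=\frac1{\sqrt{n_2}}\sum_jw_j^c\,\frac{\Psi(\omega_j)}{\sqrt{\phi(\omega_j)}} .
\end{equation*}
All $n_2$ frequencies lie in $\mathcal S$ with probability at least $1-2N^{-\varepsilon/2}$. The sum restricted to frequencies in $\mathcal S$ has second moment $\int_{\mathcal S}\Psi^2\to0$. Thus $T$ tends to $0$ in probability under the network, while it tends to a standard normal variable under the DGP.
\end{proof}

\section{Related work}\label{sec:related}

The trigonometric representation of DGPs is due to \citet{cutajar2017random}, and \citet{agrawal2020wide} proved that wide networks with bottlenecks converge to DGPs. The finite-width covariance calculation of \citet{lu2022connecting} is our starting point. For fully connected networks at a fixed set of inputs, \citet{celli2025entropic} obtain the optimal total variation rate, of order one over the width. Other limits of the DGP prior are studied by \citet{pleiss2021limitations} for wide bottlenecks and by \citet{kozdoba2026deep} for large depth.

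The closest work with a growing number of inputs is that of \citet{stephenson2022provably}. They proposed total variation as the criterion for approximate GP sampling, proved that $O(N^2\log N)$ random Fourier features suffice for a shallow GP, and suspected that this bound is not tight. \citet{avron2017random} proved lower bounds on the number of classical Fourier features needed for spectral approximation of a kernel matrix, and showed that a modified frequency distribution does better. That criterion concerns the kernel given the frequencies. It does not give a lower bound once the frequencies are integrated out, and it does not cover non-Gaussian weights. Theorem~\ref{thm:lower} allows both. It applies in particular to quasi-Monte Carlo \citep{yang2014quasi}, orthogonal \citep{yu2016orthogonal} and quadrature features \citep{dao2017gaussian}. Approximation of smooth functions by random Fourier features at faster than Monte Carlo rates is known; see \citet{ming2025spectral}. Lemma~\ref{lem:couple} concerns the law of the random layer, whose weights are not fitted.

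On the testing side, the reuse of queries across many local tests and its analysis by Gowers norms go back to \citet{samorodnitsky2006gowers}. Restricting a function to a random subspace in order to test Fourier sparsity is due to \citet{gopalan2011testing}. For $\ell_2$ testing of $n$-sparsity over $\F_2$, \citet{yaroslavtsev2019fast} give an $O(n)$ upper bound and an $\Omega(\sqrt n)$ lower bound, the latter by comparing a random sparse function with a fully random one. Their tester must reject every function that is far from sparse, which is a harder task than telling sparse functions from random ones. For the latter task, over $\F_p$ with $p$ large, Theorem~\ref{thm:test} shows that $n^{2/3+o(1)}$ queries suffice for every sign function with a constant correlation with an $n$-sparse one. Finally, the device in Lemma~\ref{lem:deconv} of constructing a signed kernel and keeping its positive part appears in reductions between statistical models \citep{lou2024computationally}.

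\section{Conclusion}\label{sec:conclusion}

The correspondence between deep trigonometric networks and DGPs extends from the covariance to the full joint law of noisy observations at up to $n_1^{2/3-o(1)}$ inputs. No prior of bounded variance on the inner layer extends it to a larger power of $n_1$. The cost lies in the first layer, since sublinear width suffices in all later ones. This gives a precise form to the asymmetry between the two widths suggested by \citet{lu2022connecting}.

The lower bound concerns priors chosen before the inputs are known, and it concerns the joint law, so prediction at a single point may need fewer features. Two questions remain open. First, some condition on the size of the domain is necessary, because $|\mathcal X|$ frequencies reproduce any law on the lattice by the discrete Fourier transform. This requires $|\mathcal X|\geq N^{3/2-o(1)}$, while our proof uses $|\mathcal X|\geq N^2$. Second, we have shown that $\theta$ is exact only when the bottleneck is observed. A smaller outer width may suffice when it is hidden.

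\end{document}
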